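# Polynomial-Time Inference in Generalized Linear Models With Structured Sparsity, Beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caner (2021) proved a uniform central limit theorem for debiased structured sparsity estimators in generalized linear models (GLM). That theorem needs a sparse inverse Hessian and $o(n^{1/4})$ nonzero coefficients. Other GLM results stop at $o(n^{1/2})$. Suppose that the nonzero coefficients lie in $s$ out of $m$ groups of size at most $g$, and put $\ell=\ln(nm)$. We obtain four results. 1. A new debiased estimator is uniformly asymptotically normal at the root-$n$ rate when $s^2(g+\ell)\ell=o(n)$, under a side condition that, for smooth losses, lets the number of nonzero coefficients be any power of $n$ below one. 2. Its running time is polynomial when this condition holds with a polynomial margin, and quasi-polynomial otherwise. 3. It needs only finitely many moments, and no sparsity of the inverse Hessian, correct specification or minimal signal strength. 4. In logistic regression with many groups the condition is necessary for every estimator, even if the design distribution is known.

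## 1 Introduction

Debiasing a penalized estimator is the standard route to confidence intervals when the number of parameters $p$ exceeds the sample size $n$. It goes back to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Stucky and van de Geer (2018) carried it to structured sparsity norms under least squares. Caner (2021, Theorem 2) carried it further to GLM losses with random, non-sub-Gaussian regressors. Write $d$ for the number of coefficients in the active set. Caner's theorem requires $d=o(n^{1/4})$, as we explain in Section 7.

Sharper conditions are known in particular settings. Cai et al. (2023) reach $d=o(\sqrt n)$, up to logarithms, in correctly specified binary models. Liang and Tan (2025) allow misspecification, under the same type of restriction and a sparse inverse Hessian. For the linear model with $s$ active groups out of $m$, Mitra and Zhang (2016, condition (2.29)) need $d+s\ln m=o(\sqrt n)$. Cai et al. (2022) have a similar condition for the sparse group lasso. For a single coefficient, the group structure saves only a logarithm in these results.

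Recently, Voltarelli and Oliveira (2026) weakened the tail assumptions for the debiased lasso, and Chetverikov et al. (2026) reduced its remainder through second order orthogonality. In linear models with Gaussian design, the barrier $d=o(\sqrt n)$ disappears if the design covariance is known (Javanmard and Montanari, 2018; Bellec and Zhang, 2023). We know of no published result that passes this barrier uniformly in a GLM with $p\gg n$ and an unknown design.

We show that group structure can save a full power of $n$. Up to logarithms, the requirement $d^2\ll n$ becomes $sd\ll n$. No search over candidate supports is needed. We also prove a matching lower bound. In contrast to the linear model, it holds with a known design.

Three difficulties arise. First, when $d\gg\sqrt n$ the curvature of the score creates a bias even if the support is known. Second, groups that are too weak to be detected still bias the estimator. Third, the inverse Hessian cannot be estimated consistently. The main new device addresses the second difficulty. We write the remaining bias as a sparse sum of one-dimensional functionals, one for each group, and we debias each of these in turn. This recursion is a contraction.

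Several ingredients are borrowed. Taylor polynomials evaluated at independent estimates appear in Koltchinskii and Li (2023), and are related to the higher order influence functions of Robins et al. (2008). The analysis of greedy selection follows Shalev-Shwartz et al. (2010). Our substitute for nodewise regression is a potential-based approachability rule (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2003). Sequentially built debiasing weights are also used by Deshpande et al. (2019). Clipped vector means are studied by Catoni and Giulini (2018), and thresholded sums by Collier et al. (2017).

Section 2 describes the model, Section 3 the estimator and Section 4 the assumptions. Sections 5 and 6 give an oracle bound and an approximate inverse. Section 7 contains the limit theorem. Section 8 treats the logistic loss and the lower bound. All proofs are in the Appendix.

## 2 Penalized Generalized Linear Models

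The data $(y_i,X_i)$, $i\le n$, are iid copies of $(y,X)$ with $X\in\mathbb R^p$. The loss $\rho(y,\cdot)$ is convex, with derivatives $\dot\rho=\rho^{(1)}$, $\ddot\rho=\rho^{(2)}$, $\rho^{(3)},\dots$. The target $\beta_0$ solves
$$E[X\dot\rho_0]=0,\qquad \dot\rho_0:=\dot\rho(y,X'\beta_0).$$
We do not assume $E[\dot\rho_0\mid X]=0$. Define
$$R(\beta):=E[\rho(y,X'\beta)-\rho(y,X'\beta_0)],\qquad \Sigma_\beta:=E[\ddot\rho(y,X'\beta)XX'],$$
$$\Theta:=\Sigma_{\beta_0}^{-1},\qquad A:=E[\dot\rho_0^2XX'].$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{L_q}$ the $L_q$ norm of a random variable. For an index set $T$, the vector $v_T$ keeps the coordinates of $v$ in $T$ and sets the others to zero.

The coordinates are partitioned into $m$ known groups $G$, each of size at most $g$. The group norm and its dual are
$$\Omega(v):=\sum_G\|v_G\|,\qquad \Omega_*(v):=\max_G\|v_G\|.$$
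We suppose that $\beta_0$ vanishes outside an unknown union $S_0$ of $s$ groups. Here $s$ only needs to be an upper bound on the number of active groups. This covers the leading norms in Caner (2021).

*Example 1 (lasso).* Take $g=1$ and $s=d$. This choice is available under any sparsity structure.

*Example 2 (weighted group lasso).* Suppose $s_0$ groups of arbitrary sizes are active, with $d$ coefficients in total. Cut every group into as few pieces of size at most $g=\lceil d/s_0\rceil$ as possible. Then at most $2s_0$ pieces are active.

*Example 3 (wedge norm).* The allowed set is $\{1,\dots,d\}$. Take consecutive groups with $g=d$ and $s=1$.

## 3 Debiased GLM Structured Sparsity Estimator

Fix an integer $k\ge1$, which is the order of the correction, and a constant $\kappa\in(0,1/2)$. A sequence $h\ge1$ will bound the spread of the loading vector. Put
$$\zeta:=\frac{(s^2\ell+h)(g+\ell)}n,\qquad \varepsilon:=\max\{\zeta^{1/8},n^{-\kappa/10}\},\qquad n_1:=\lceil\varepsilon^2n\rceil,$$
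$$\mu:=\sqrt{\frac{g+\ell}{n_1}},\qquad \sigma:=\sqrt{\frac{\ell}{n_1}},\qquad r:=\sqrt s\,\mu,$$
$$J:=\lceil\ln^2(\mu/\sigma)\rceil,\qquad t:=1+\Big\lceil\frac{\ln(\mu/\sigma)}{\ln(1/\varepsilon)}\Big\rceil .$$
Here $\mu$ is the noise level of a whole group and $\sigma$ is that of a single direction. One-step debiasing leaves a remainder of order $s\mu^2$. We bring it down to essentially $s\mu\sigma$.

A *fold* is a block of observations not used before. Let $\mathrm{cl}_\Lambda$ be the projection onto the centered Euclidean ball of radius $\Lambda$. For a scalar or vector function $\xi$ of one observation, the *clipped mean at* $(N,x)$ is computed on a fold of size $N$ as
$$\widehat E[\xi]:=\frac1N\sum_i\mathrm{cl}_\Lambda(\xi_i),\qquad \Lambda:=\sqrt{N/x}.$$

**Step 1 (initial estimator).** On a fold of size $n_1$, let $\tilde\beta$ minimize
$$n_1^{-1}\sum_i\rho(y_i,X_i'\beta)+\lambda\Omega(\beta),\qquad \lambda=C_0\mu,$$
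where $C_0$ is a sufficiently large constant. Set $\tilde\beta=0$ if there is no minimizer. Let $\hat\beta$ keep the $s$ groups of $\tilde\beta$ with the largest norms.

**Step 2 (surrogates).** This step is a subroutine. Let $B$ be a union of groups containing those kept in Step 1, and let $\beta^B$ minimize $R$ over vectors supported in $B$. We need nearly unbiased versions of $\dot\rho$ and $\ddot\rho$ at $\beta^B$. For $\mathbf a=(a_1,\dots,a_k)$ and $i=1,2$, define
$$T_i(\mathbf a):=\sum_{j=0}^{k+1-i}\frac{\rho^{(i+j)}(y,X'\hat\beta)}{j!}\prod_{l=1}^{j}\mathrm{cl}_1(X'a_l).$$

Given $(N,x)$, let $\hat H$ be the average of $\ddot\rho(y,X'\hat\beta)X_BX_B'$ over a fold of size $N$, and let $\hat H^+$ be its Moore–Penrose inverse. The vector of level 0 is zero. To build a vector of the next level, build $k$ vectors $a_1,\dots,a_k$ of the current level on disjoint folds, with the same $\hat H$. Then use one more fold to compute
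$$a:=a_1-\hat H^+\widehat E[X_BT_1(\mathbf a)].\tag{3.1}$$
A *surrogate at* $(N,x)$ is a tuple of $k$ vectors of level $k_*:=(k+1)(k+2)/2$, again built on disjoint folds. The number of folds it uses depends only on $k$.

**Step 3 (selection).** Start with $B$ equal to the groups kept in Step 1. For $j=J,J-1,\dots,1$, do the following at $(N,x)=(\lceil n_1/j^2\rceil,\ell)$. Build a surrogate $\mathbf a$ for the current $B$. On one more fold compute $\hat z_G:=\widehat E[X_GT_1(\mathbf a)]$ for all $G$. Repeat this with new folds to obtain $\tilde z$. Add to $B$ the $s$ groups with the largest values of $\hat z_G'\tilde z_G$. From now on, $B$ is the final set.

**Step 4 (directions).** This is a second subroutine. Given $(N,x)$, put $F:=\sqrt{N(g+x)}$, $M:=\varepsilon N/F$ and
$$W(\theta):=\Lambda\ln\sum_G\exp\big\{(F^2+\|\theta_G\|^2)^{1/2}/\Lambda\big\}.$$
For a unit vector $w$, start from $\theta_0=0$ and pass once through a fold of size $N$:
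$$u_i:=\mathrm{cl}_{\ln n}\big(M\nabla W(\theta_{i-1})\big),\qquad (\theta_i-\theta_{i-1})_G:=\mathrm{cl}_\Lambda\big(w_G-\ddot\rho(y_i,X_i'\hat\beta)X_{iG}X_i'u_i\big).$$
The *direction* for $w$ is $u:=N^{-1}\sum_iu_i$.

**Step 5 (recursive debiasing).** We define estimates $\mathsf L_j(w)$ of $w'(\beta_0-\beta^B)$ at depths $j=1,\dots,t$. Depth $j$ works at
$$(N_j,x_j):=\big(\lceil n_1/\min(j^2,t)\rceil,\ j\ell\big).$$
It has its own surrogate $\mathbf a$, its own fold for directions and its own fold for clipped means. All calls at depth $j$ share these. For a unit vector $w$ with direction $u$, set
$$\hat v_G:=w_G-\widehat E[X_G(X'u)T_2(\mathbf a)]\quad\text{for all }G,$$
$$\mathsf C_j(w):=\mathsf L_{j+1}(\hat v_B)+\mathrm{Top}_s\{\mathsf L_{j+1}(\hat v_G):G\not\subset B\}\quad(j<t),\qquad \mathsf C_t(w):=0,$$
$$\mathsf L_j(w):=-\widehat E[(X'u)T_1(\mathbf a)]+\mathsf C_j(w).$$
Here $\mathrm{Top}_s$ is the sum of the $s$ entries with the largest absolute values, or of all entries if there are fewer. For other vectors put $\mathsf L_j(w):=\|w\|\mathsf L_j(w/\|w\|)$, with $\mathsf L_j(0):=0$.

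**Step 6 (the estimator).** The folds above use $o(n)$ observations. Let $I_*$ index the remaining $n_*$ observations, and let $\mathbb P_*$ denote the average over them. For a unit vector $\alpha$, let $\hat u$ be its direction at depth 1 and let $\mathbf a$ be the surrogate at depth 1. We estimate $\alpha'\beta_0$ and the variance by
$$\hat b_\alpha:=\alpha'(\hat\beta+a_1)-\mathbb P_*[(X'\hat u)T_1(\mathbf a)]+\mathsf C_1(\alpha),\qquad \hat V_\alpha^2:=\mathbb P_*[(X'\hat u)^2T_1(\mathbf a)^2].\tag{3.2}$$

## 4 Assumptions

Fix a constant $K\ge1$ and put $q:=2k+4$.

**Assumption 1.** $\beta_0$ vanishes outside a union $S_0$ of $s$ groups. The smallest eigenvalues of $\Sigma_{\beta_0}$ and $A$ are at least $1/K$.

**Assumption 2.** (i) $\|\dot\rho_0\|_{L_q}\le K$, and $\|X'v\|_{L_q}\le K\|v\|$ for all $v$.

(ii) $P\{\Omega_*(X)(1+|\dot\rho_0|)>(n^{1-\kappa}/\ell)^{1/2}\}\le K/(n\ln n)$.

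**Assumption 3.** The derivatives $\rho^{(2)},\dots,\rho^{(k+1)}$ are bounded by $K$, and $\rho^{(k+1)}(y,\cdot)$ is $K$-Lipschitz.

**Assumption 4.** (i) $(s^2\ell+h)(g+\ell)=o(n)$.

(ii) $s(g+\ell)\ell\le n^{k/(k+1)-\kappa}$.

Assumption 4(i) is the essential condition. Assumption 4(ii) determines the order $k$. With $k=1$ we need six moments and a Lipschitz second derivative. The logistic and least squares losses satisfy Assumption 3 for every $k$.

Assumption 2(ii) is used only for the initial estimator. Given Assumption 4(ii), it holds when $X$ and $\dot\rho_0$ are sub-Gaussian. By Markov's inequality it also holds when $p$ is polynomial in $n$ and enough moments are bounded.

Let $\mathcal P_n$ be the set of laws satisfying Assumptions 1–3. The constants $C,c>0$ depend only on $K,k,\kappa,C_0$. All terms $o_p(1)$, and all statements made with probability approaching one (wpa1), are uniform over $\mathcal P_n$ and over unit vectors $\alpha$.

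## 5 Oracle Bound

**Theorem 1.** Under Assumptions 1–4, the following hold wpa1.

(i) $\|\hat\beta-\beta_0\|\le Cr$.

(ii) The set $B$ selected in Step 3 satisfies
$$\|\beta^B-\beta_0\|^2\le Cs\mu\sigma,\qquad \Omega(\beta^B-\beta_0)\le Cs\mu .$$

**Remarks.** 1. Part (i) is the familiar group lasso rate; see Negahban et al. (2012). We prove it because our moment conditions are weaker.

2. Part (ii) does not say that $B$ contains $S_0$. Since $s\mu\sigma=o(n^{-1/2})$, it says that terms quadratic in the omitted signal are negligible. Linear terms need not be negligible, and Step 5 removes them.

## 6 An Approximate Inverse Without Nodewise Regression

Condition on a value of $\hat\beta$ satisfying Theorem 1(i), and write $H:=\Sigma_{\hat\beta}$.

**Lemma 1.** Let Assumptions 1–4 hold and let $n$ be large. Let $(N,x)$ be one of the pairs in Step 5, and let $u$ be the direction for a fixed unit vector $w$. With probability at least $1-(m+1)e^{-x}$,
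$$\|u\|\le C,\qquad \Omega_*(w-Hu)\le\frac C\varepsilon\sqrt{\frac{g+x}N},\qquad u'Hu\le w'u+C\varepsilon .$$

**Remark.** The bound concerns the population matrix $H$, so $u$ can be applied to new observations. This is why neither sparsity of $\Theta$ nor a conditionally centered score is needed.

## 7 Limit

**Theorem 2.** Let Assumptions 1–4 hold.

(i) For every unit vector $\alpha$, the direction $\hat u$ is independent of the observations in $I_*$, and
$$\sqrt n(\hat b_\alpha-\alpha'\beta_0)=-\frac1{\sqrt{n_*}}\sum_{i\in I_*}\hat u'X_i\,\dot\rho(y_i,X_i'\beta_0)+o_p(1).$$
Moreover $\hat V_\alpha^2=\hat u'A\hat u+o_p(1)$ and $\hat u'\Sigma_{\beta_0}\hat u\le\alpha'\Theta\alpha+o_p(1)$.

(ii) Let $\Phi$ be the standard normal distribution function. Uniformly over unit vectors with $\Omega(\alpha)^2\le h$,
$$\sup_{P\in\mathcal P_n}\sup_{\tau\in\mathbb R}\left|P\left(\frac{\sqrt n(\hat b_\alpha-\alpha'\beta_0)}{\hat V_\alpha}\le\tau\right)-\Phi(\tau)\right|\to0 .$$

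(iii) Suppose $\Theta\alpha$ is within Euclidean distance $o(1)$ of $\{w:\Omega(w)\le K\sqrt h\}$. Then
$$\|\hat u-\Theta\alpha\|=o_p(1),\qquad \hat V_\alpha^2=\alpha'\Theta A\Theta\alpha+o_p(1).$$

(iv) Computing (3.2) takes one group lasso fit and $m^t\,\mathrm{poly}(n,p)$ arithmetic operations and function evaluations. For large $n$ we have $t\le\ln n$. If $\zeta\le n^{-\kappa}$, then $t\le2+5/\kappa$, so the running time is polynomial.

**Remarks.** 1. Part (ii) covers every $\alpha$ supported in $h$ groups. It gives asymptotically honest Wald intervals of length $O_p(n^{-1/2})$. For a correctly specified likelihood $A=\Sigma_{\beta_0}$, so by part (i) the variance is asymptotically at most the Cramér–Rao value $\alpha'\Theta\alpha$.

2. Take $s=n^{0.1}$, $g=n^{0.75}$, $h=1$, $k=6$ and $p$ polynomial in $n$. With a small $\kappa$, Theorem 2 gives root-$n$ inference in polynomial time with $d=n^{0.85}$ nonzero coefficients at unknown positions.

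3. Assumption 7(iv) of Caner (2021) reads $(h\bar s)^{1/2}K_ns_0^2\ln p=o(\sqrt n)$. There $\bar s$ is the sparsity of the rows of $\Theta$, and $K_n$ has order $(np)^{2/r_x}$ when the regressors have $r_x>8$ moments. His compatibility condition makes the effective sparsity $O(s_0)$. His norms dominate the $l_1$ norm, so testing with a random sign vector shows that the effective sparsity is at least $cd$. Hence $d=O(s_0)=o(n^{1/4})$. In that regime our Assumptions 2(ii) and 4 hold with $g=k=1$, $\kappa=1/5$ and $h(\bar s+1)$ in place of $h$. For sparse $\Theta$, parts (ii) and (iii) then give both conclusions of his Theorem 2 for our estimator, with the same variance.

4. Two of our conditions are stronger than his. We bound moments of all linear combinations of $X$, and our bounds on the derivatives are global. On the other hand, we drop the bounded score, the pointwise lower bound on $\ddot\rho$ and all conditions on nodewise regressions.

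## 8 Example: Logistic Loss and a Matching Lower Bound

Let $\Psi(a)=e^a/(1+e^a)$ and $X=(D,Z')'$. The variable $D$ is uniform on $\{-1,1\}$. The vector $Z\sim N(0,I_{mg})$ is independent of $D$ and consists of $m$ groups of size $g$. Consider the model
$$P(y=1\mid X)=\Psi(bD+Z'\gamma),\qquad |b|\le2,\quad\|\gamma\|\le1,\tag{8.1}$$
where $\gamma$ has at most $s\le m$ nonzero groups. The target is $b$.

The design distribution is known here. The column of $\Theta$ belonging to $b$ vanishes outside $D$ and the active groups, because the other regressors are centered and independent of these.

**Theorem 3.** Put $\ell_0:=\ln(1+m/s^2)$ and suppose $s(g+\ell_0)\le n$. Consider any interval that covers $b$ with probability at least $0.95$ throughout (8.1). At some point of the model, with probability at least $0.8$, its length is at least
$$c\,\frac{s\sqrt{(g+\ell_0)\ell_0}}{n},$$
where $c>0$ is universal.

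**Corollary 1.** Suppose $m\ge s^2n^{\vartheta}$ and $s(g+\ell)\ell\le n^{1-\vartheta}$ for some fixed $\vartheta>0$. The following statements are equivalent.

(a) There are statistics $\hat b$ and $\hat V>0$ with $\hat V=O_p(1)$ and $\sqrt n(\hat b-b)/\hat V\overset d\to N(0,1)$, both uniformly over (8.1).

(b) $s^2(g+\ell)\ell=o(n)$.

**Remark.** The lower bound of Cai and Guo (2017) for the linear model exploits an unknown design covariance. Ours exploits the attenuation of a logistic coefficient by omitted independent regressors, an effect studied by Gail et al. (1984). The mixture is of the kind used in group sparse signal detection, where the same rate appears (Kotekal and Gao, 2023).

## 9 Conclusion

Under group structure, root-$n$ inference in a GLM is governed by the product of the number of active groups and the number of active coefficients. Our estimator reaches the exact threshold in quasi-polynomial time, and comes within any power of $n$ of it in polynomial time. We do not know whether the exact threshold can be reached in polynomial time. The results are asymptotic. The number of folds grows quickly with $k$, and we have not studied finite sample performance.

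## Appendix

Part A proves Theorems 1 and 2. Part B proves Lemma 1, using only the preliminary bounds and Lemmas A.1–A.2. Part C proves the results of Section 8. In Parts A and B, $n$ is large. An expectation that involves an estimate is taken over a new observation, with the estimate held fixed.

### PART A

#### Preliminary bounds

Assumption 4(i) gives $\varepsilon\to0$. Since $\zeta\le\varepsilon^8$ and $n_1\ge\varepsilon^2n$,
$$s\mu\sqrt\ell\le\varepsilon^3,\qquad\sqrt h\,\mu\le\varepsilon^3,\qquad s\mu\sigma\le\varepsilon^2n^{-1/2}.\tag{A.1}$$
Assumption 4(ii) gives $r\sqrt\ell\le\varepsilon^{-1}n^{-\kappa/2-1/(2k+2)}$. Put $\bar r:=r\ln^3n$. Since $\varepsilon\ge n^{-\kappa/10}$, for every fixed $b\ge0$ we have
$$\bar r\sqrt\ell\,(\ln n)^b\le\varepsilon^3n^{-1/(2k+2)}.\tag{A.2}$$
In particular $\bar r^{k+1}=o(n^{-1/2})$.

From $\mu/\sigma=(1+g/\ell)^{1/2}\le\sqrt n$ we obtain
$$J\le\min\{\ln^2n,\ C\mu/\sigma\},\qquad t\le\ln n\le\ell,\qquad t\ell\le C(g+\ell).$$
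Every set $B$ in the construction has at most $(J+1)s$ groups. Every pair $(N,x)$ has $n_1/\ln^4n\le N\le n$ and $\ell\le x\le\ell\ln n$. Therefore
$$\sqrt{(|B|+x)/N}\le C\bar r.\tag{A.3}$$

By Assumptions 2 and 3, the map $\beta\mapsto\Sigma_\beta=\nabla^2R(\beta)$ is bounded and Lipschitz in operator norm. So $R$ is strongly convex on a ball of constant radius around $\beta_0$. By convexity,
$$c\min\{\|\beta-\beta_0\|^2,\|\beta-\beta_0\|\}\le R(\beta)\le C\|\beta-\beta_0\|^2.\tag{A.4}$$

#### Maximal inequalities

**Lemma A.1.** Let $x\ge1$, $\Lambda=\sqrt{N/x}$ and $F=\sqrt{N(\varrho+x)}$. Define $f(\theta)=(F^2+\|\theta\|^2)^{1/2}$ on a Euclidean space of dimension at most $\varrho$.

(i) Suppose $\|\xi\|\le2\Lambda$, and $E(v'\xi)^2\le b^2$ for all unit $v$. Then
$$E\,e^{\{f(\theta+\xi)-f(\theta)\}/\Lambda}\le1+\Lambda^{-1}\{\nabla f(\theta)'E\xi+9b^2F/N\}.$$

(ii) Suppose the martingale differences $\xi_1,\dots,\xi_N$ satisfy these conditions given the past, with predictable constants $b_i$. With probability at least $1-e^{-x}$,
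$$\Big\|\frac1N\sum_i\xi_i\Big\|\le\sqrt{\frac{\varrho+x}N}\Big(2+\frac9N\sum_ib_i^2\Big).$$

**Proof.** The function $f$ is convex and 1-Lipschitz, with Hessian at most $I/F$. So $Y:=f(\theta+\xi)-f(\theta)$ satisfies
$$|Y|\le2\Lambda,\qquad 0\le Y-\nabla f(\theta)'\xi\le\|\xi\|^2/(2F).$$
Since $E\|\xi\|^2\le\varrho b^2$, we get
$$EY\le\nabla f(\theta)'E\xi+b^2F/N,\qquad EY^2\le2b^2+2\Lambda^2\varrho b^2/F^2\le4b^2 .$$
Now use $e^a\le1+a+2a^2$ for $|a|\le2$, together with $1/\Lambda\le F/N$. This proves (i).

By (i), $\exp[\{f(\sum_{i\le j}\xi_i)-F-9(F/N)\sum_{i\le j}b_i^2\}/\Lambda]$ is a supermartingale that starts at one. Markov's inequality and $\Lambda x\le F$ give (ii). **Q.E.D.**

Call a random vector $e$ *small at* $(N,x)$ if, for every fixed matrix $Q$,
$$P\Big\{\|Qe\|>C\|Q\|\sqrt{(\operatorname{rank}Q+x)/N}\Big\}\le Ce^{-x}.$$
By conditioning, $Q$ may be random if it is independent of $e$. A sum of a bounded number of small vectors is small. So is any vector of norm at most $Cn^{-1/2}$.

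**Lemma A.2.** Let $(N,x)$ be a pair used in Section 3. Let $\xi$ have dimension $\varrho\le(J+1)sg$, and suppose $\|v'\xi\|_{L_{k+2}}\le b$ for all unit $v$.

(i) If $b\le C\ln n$, then $\|E\,\mathrm{cl}_\Lambda(\xi)-E\xi\|\le n^{-1/2}$.

(ii) If $b\le C$, then $\widehat E[\xi]-E\xi$ is small at $(N,x)$.

**Proof.** By Minkowski's inequality, $\|\xi\|$ has $L_{k+2}$ norm at most $b\sqrt\varrho$. The bias in a unit direction $v$ is therefore at most
$$E\big[|v'\xi|(\|\xi\|/\Lambda)^{k+1}\big]\le b(b\sqrt\varrho/\Lambda)^{k+1}.$$
Since $\sqrt\varrho/\Lambda\le C\bar r\sqrt{\ell\ln n}$, part (i) follows from (A.2).

Clipping does not increase $|v'\xi|$. For $\|Q\|=1$, apply Lemma A.1(ii) to the centered vectors $Q\,\mathrm{cl}_\Lambda(\xi_i)$, which lie in the range of $Q$. Together with (i), this gives (ii). **Q.E.D.**

By the Cauchy–Schwarz inequality, part (ii) applies to $X_G\chi$, $X_B\chi$ and $(X'u)\chi$ whenever $\|\chi\|_{L_q}\le C$ and $\|u\|\le C$.

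#### Proofs

**Proof of Theorem 1(i).** Let $\mathbb P$ be the average over the first fold, and take $(N,x)=(n_1,\ell)$. By Assumption 2(ii), wpa1 none of the vectors $X_{iG}$ or $X_{iG}\dot\rho_{0i}$ in this fold has norm above $\Lambda$. Lemma A.2 and a union bound over groups then give, wpa1,
$$\Omega_*(\mathbb P[X\dot\rho_0])\le C\mu\le\lambda/2 .$$

Put $\ddot\rho_0:=\ddot\rho(y,X'\beta_0)$ and $\phi(a):=\min(a^2,b^2)$. By the fourth moment bound, we can choose the constant $b$ so that $E[\ddot\rho_0\phi(X'v)]\ge3/(4K)$ for all unit $v$. Let $\mathcal V$ be the set of unit vectors with $\Omega(v)\le4\sqrt s$, and let $\bar X_G:=\mathrm{cl}_\Lambda(X_G)$. With independent random signs $\epsilon_i$, symmetrization and contraction give
$$E\sup_{v\in\mathcal V}\big|(\mathbb P-E)[\ddot\rho_0\phi(\bar X'v)]\big|\le C\sqrt s\,E\,\Omega_*(\mathbb P[\epsilon\bar X])\le C\sqrt s(\mu+\Lambda/n)\le Cr .$$
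The second inequality uses Lemma A.2 outside an event of probability $C/n$, and the bound $\Lambda$ on that event. Since $P(\bar X\ne X)=o(1/n)$, it follows that
$$\inf_{v\in\mathcal V}\mathbb P[\ddot\rho_0\phi(X'v)]\ge3/(4K)-o_p(1).$$

Let $\tau:=7K\lambda\sqrt s\to0$. By convexity, a first order Taylor remainder can only decrease when $X'v$ is replaced by $\mathrm{cl}_b(X'v)$. Hence
$$\rho(y,X'\beta_0+\tau X'v)-\rho(y,X'\beta_0)-\tau\dot\rho_0X'v\ge\tfrac12\tau^2(\ddot\rho_0-K\tau b)\phi(X'v).$$
The average of the left side is always nonnegative. Wpa1 it is at least $\tau^2/(4K)$ on $\mathcal V$.

For a unit vector $v$, the penalized objective at $\beta_0+\tau v$ exceeds its value at $\beta_0$ by at least this average plus
$$\tfrac12\lambda\tau\{\Omega(v_{S_0^c})-3\Omega(v_{S_0})\}.$$
If the term in braces is positive, so is the excess. Otherwise $v\in\mathcal V$, and the excess is at least $\tau^2/(4K)-\tfrac32\lambda\tau\sqrt s>0$. By convexity a minimizer exists, and $\|\tilde\beta-\beta_0\|\le\tau$. Finally, $\hat\beta$ is a closest point to $\tilde\beta$ with $s$ nonzero groups, so $\|\hat\beta-\beta_0\|\le2\tau$. **Q.E.D.**

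From now on we condition on such a $\hat\beta$. Then $\|H-\Sigma_{\beta_0}\|\le Cr$. For all $\mathbf a$ we have $\|T_1(\mathbf a)\|_{L_q}\le C$ and $|T_2(\mathbf a)|\le C$.

Every set $B$ in the construction contains the support of $\hat\beta$. By (A.4), the minimizer $\beta^B$ exists and $R(\beta^B)\le R(\hat\beta)\le Cr^2$. It is unique by local strong convexity. Put
$$\delta:=\beta^B-\hat\beta,\qquad\Delta:=\beta_0-\beta^B,\qquad z:=\nabla R(\beta^B).$$
These three vectors have norm at most $Cr$, and $z_B=0$.

We next control $\hat H$. For independent centered symmetric matrices $Y_i$ of order $\varrho$, Theorem I of Tropp (2016) gives
$$\Big(E\Big\|\sum_iY_i\Big\|^2\Big)^{1/2}\le C\sqrt{\ln(2\varrho)}\,\Big\|\sum_iEY_i^2\Big\|^{1/2}+C\ln(2\varrho)\Big(E\max_i\|Y_i\|^2\Big)^{1/2}.$$
In our case $E[\|X_B\|^2(X'v)^2]\le C|B|$ for unit $v$, and $(E\max_i\|X_{iB}\|^4)^{1/2}\le C|B|N^{2/q}$. So $\|\hat H-H_{BB}\|$ has $L_2$ norm at most $C(\bar r+\bar r^2n^{1/(k+2)})\ln n$. By (A.2) and Markov's inequality,
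$$\|\hat H-H_{BB}\|\le\omega:=n^{-1/(2k_*)}\tag{A.5}$$
with probability at least $1-(\ln n)^{-3}$. The construction uses $2J+t$ such matrices, so wpa1 all of them satisfy (A.5). We condition on this whenever a surrogate is built. Note that $\bar r\le\omega$ and $\|\hat H^+\|\le C$.

**Lemma A.3.** Fix $B$, a matrix $\hat H$ satisfying (A.5), and a function $\chi$ with $\|\chi\|_{L_q}\le C$. Let $\mathbf a$ be a surrogate at $(N,x)$.

(i) Each $a_l-\delta$ is small. In particular $\|a_l\|\le C\bar r$ with probability at least $1-Ce^{-x}$.

(ii) For $i=1,2$, the vector $E[X\chi\{T_i(\mathbf a)-\rho^{(i)}(y,X'\beta^B)\}]$ is the sum of a small vector and a vector of norm at most $Cr^{k+2-i}$. For $i=1$ it is therefore small.

**Proof.** First take any vectors with $\|a_l\|\le C\bar r$. Removing the clipping changes $T_i(\mathbf a)$ by at most $C\sum_l|X'a_l|^{k+1}$. The unclipped polynomial at $(\delta,\dots,\delta)$ differs from $\rho^{(i)}(y,X'\beta^B)$ by at most $K|X'\delta|^{k+2-i}$. Replacing $\delta$ by $a_1,\dots,a_k$ one argument at a time, and using Hölder's inequality, we get
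$$E[X\chi\{T_i(\mathbf a)-\rho^{(i)}(y,X'\beta^B)\}]=\sum_{l=1}^k\Gamma_l(a_l-\delta)+e_0,\qquad\|e_0\|\le C\bar r^{k+1}+Cr^{k+2-i},\tag{A.6}$$
where
$$\Gamma_l:=\sum_{j=l}^{k+1-i}\frac1{j!}E\Big[\chi\,\rho^{(i+j)}(y,X'\hat\beta)\,XX'\,(X'\delta)^{j-l}\prod_{l'<l}X'a_{l'}\Big].$$
The matrix $\Gamma_l$ depends on $\mathbf a$ only through $a_1,\dots,a_{l-1}$. Its $j$th term has norm at most $C\bar r^{j-1}$, so $\|\Gamma_l\|\le C$. In the case $i=1$, $\chi=1$ we have more precisely
$$\|\Gamma_1-H\|\le C\bar r,\qquad\|\Gamma_l\|\le C\bar r\quad(l\ge2).\tag{A.7}$$

We claim that a vector $a$ of level $\nu\le k_*$ satisfies, for every fixed $Q$,
$$\|Q(a-\delta)\|\le C_\nu\|Q\|\Big\{\sqrt{(\operatorname{rank}Q+x)/N}+r\omega^\nu\Big\}\tag{A.8}$$
with probability at least $1-C_\nu e^{-x}$. This holds for $\nu=0$ because $\|\delta\|\le Cr$.

Suppose the claim holds at level $\nu$, and let $a_1,\dots,a_k$ be the independent inputs of (3.1). Take $Q$ to be the projection on $B$ and use (A.3). This shows that all inputs have norm at most $C\bar r$, with probability at least $1-Ce^{-x}$. Let $U$ be the error of the clipped mean in (3.1). Since $z_B=0$, equation (A.6) with $i=1$, $\chi=1$ gives
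$$a-\delta=-\hat H^+\Big[(\Gamma_1-\hat H)(a_1-\delta)+\sum_{l\ge2}\Gamma_l(a_l-\delta)+e_0+U\Big].$$
Only the $B\times B$ blocks of the matrices enter this expression.

After multiplication by $Q$, the matrix acting on $a_l-\delta$ is independent of $a_l$ and has rank at most $\operatorname{rank}Q$. By (A.5) and (A.7), its norm is at most $C\omega\|Q\|$ whenever the earlier inputs have norm at most $C\bar r$. So the induction hypothesis applies to each of these terms. Also $\|e_0\|\le Cn^{-1/2}$, and $U$ is small given the inputs by Lemma A.2. This proves (A.8) at level $\nu+1$.

Since $\omega^{k_*}=n^{-1/2}$, part (i) follows. Part (ii) follows from (A.6) and part (i), because $\Gamma_l$ is independent of $a_l$. **Q.E.D.**

**Proof of Theorem 1(ii).** Consider round $j$, conditionally on the current $B$. By Lemmas A.2 and A.3, the vectors $\hat z_G-z_G$ and $\tilde z_G-z_G$ are small, and they are independent of each other. With probability at least $1-C/n$, all groups satisfy $\|\hat z_G-z_G\|\le Cj\mu$ and
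$$\big|\hat z_G'\tilde z_G-\|z_G\|^2\big|\le|z_G'(\hat z_G-z_G)|+|\hat z_G'(\tilde z_G-z_G)|\le Cj\sigma(\|z_G\|+j\mu).$$
Since $\|z\|\le Cr$, the sum of these errors over any $s$ groups is at most $Cj^2s\mu\sigma$. So the union $S$ of the selected groups satisfies
$$\|z_S\|^2\ge\|z_{S_0}\|^2-Cj^2s\mu\sigma .$$

The vector $\Delta$ is supported in $B\cup S_0$, and $z_B=0$. By convexity and (A.4),
$$R(\beta^B)\le-z'\Delta\le\|z_{S_0}\|\|\Delta\|\le C\|z_{S_0}\|R(\beta^B)^{1/2}.$$
Thus $\|z_{S_0}\|^2\ge cR(\beta^B)$. The Hessian of $R$ is bounded, so a gradient step in the coordinates $S$ lowers $R$ by at least $c\|z_S\|^2$. Hence
$$R(\beta^{B\cup S})\le(1-c)R(\beta^B)+Cj^2s\mu\sigma .$$

Wpa1 this holds in all $J$ rounds. The final set then satisfies
$$R(\beta^B)\le Cs\mu\sigma\Big\{(1-c)^J\frac\mu\sigma+\sum_{j\ge1}j^2(1-c)^{j-1}\Big\}\le Cs\mu\sigma,$$
where we used $J\ge\ln^2(\mu/\sigma)$. By (A.4), $\|\Delta\|^2\le Cs\mu\sigma$. Finally $\Omega(\Delta)^2\le(J+2)s\|\Delta\|^2\le Cs^2\mu^2$, because $J\le C\mu/\sigma$. **Q.E.D.**

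**Proof of Theorem 2.** Condition on $\hat\beta$ and $B$ satisfying Theorem 1, and on (A.5). For a unit vector $w$ with direction $u$, put $v:=w-\Sigma_{\beta^B}u$. We have $\nabla R(\beta_0)=0$, and the Hessian is Lipschitz. So whenever $\|u\|\le C$,
$$|w'\Delta+u'z-v'\Delta|=|u'(z+\Sigma_{\beta^B}\Delta)|\le C\|\Delta\|^2\le Cs\mu\sigma.\tag{A.9}$$

*Part 1. A single call at depth $j$.* Put
$$\mu_j:=\mu\min(j,\sqrt t),\qquad\sigma_j:=j^{3/2}\sigma,\qquad\eta_j:=\varepsilon^2\min(j,\sqrt t)/\sqrt\ell\le\varepsilon^2 .$$
Since $t\ell\le C(g+\ell)$, we have $\sqrt{(g+x_j)/N_j}\le C\mu_j$. Also $\sqrt{x_j/N_j}\le\sigma_j$.

The argument $w$ of the call depends only on folds of smaller depth. Its direction $u$ is independent of the surrogate at depth $j$ and of the fold used there for clipped means. So Lemmas 1, A.2 and A.3 apply conditionally. With probability at least $1-Cme^{-j\ell}$, they give
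$$\|u\|\le C,\qquad\Omega_*(w-Hu)\le C\mu_j/\varepsilon,\qquad|\widehat E[(X'u)T_1(\mathbf a)]-u'z|\le C\sigma_j.\tag{A.10}$$
With $\chi=X'u$ and $i=2$, they also give a decomposition $\hat v-v=e+\tilde e$ such that, for all $G$,
$$\|e_G\|\le C\mu_j,\qquad|e_G'\Delta_G|\le C\sigma_j\|\Delta_G\|,\qquad\|\tilde e\|\le Cr^k .$$
There are at most $m^{j-1}$ calls at depth $j$, and $\sum_jm^je^{-j\ell}=\sum_jn^{-j}\to0$. So wpa1 these bounds hold for all calls at once.

By Theorem 1(ii),
$$|(\hat v-v)'\Delta|\le Cs\mu\sigma_j+Cr^{k+1}.\tag{A.11}$$
Since $\|H-\Sigma_{\beta^B}\|\le Cr$, each of $v$ and $\hat v$ is the sum of two vectors, one with $\Omega_*$ norm at most $C\mu_j/\varepsilon$ and one with Euclidean norm at most $Cr$. By (A.1) and (A.2), every union $S$ of at most $s$ groups therefore satisfies
$$\|\hat v_B\|+\sum_{G\subset S}\|\hat v_G\|\le C\big\{\sqrt{(J+1)s}+s\big\}\mu_j/\varepsilon\le C\eta_j.\tag{A.12}$$
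The same decomposition gives
$$|v'\Delta|\le Cs\mu\mu_j/\varepsilon+Cr^2\le C\eta_j\mu.\tag{A.13}$$

*Part 2. The recursion.* We use an elementary fact. Let $(c_G)$ have at most $s$ nonzero entries. Suppose the sum of $|\hat c_G-c_G|$ over any set of at most $s$ indices is at most $\eta$. Then
$$\Big|\mathrm{Top}_s(\hat c)-\sum_Gc_G\Big|\le3\eta.\tag{A.14}$$
To see this, let $\hat I$ be the selected indices, and let $I$ be a set of the same size that contains the support. The left side is at most
$$\eta+\sum_{I\setminus\hat I}|c_G|\le2\eta+\sum_{I\setminus\hat I}|\hat c_G|\le2\eta+\sum_{\hat I\setminus I}|\hat c_G|\le3\eta .$$

Let $\mathcal E_j$ be the largest value of $|\mathsf L_j(w)-w'\Delta|$ over the normalized arguments of calls at depth $j$. In the identity
$$\hat v'\Delta=\hat v_B'\Delta+\sum_{G\not\subset B}\hat v_G'\Delta,$$
the last sum has at most $s$ nonzero terms. So for $j<t$, the bounds (A.11), (A.12) and (A.14) give
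$$|\mathsf C_j(w)-v'\Delta|\le Cs\mu\sigma_j+Cr^{k+1}+C\eta_j\mathcal E_{j+1}.\tag{A.15}$$

Combine this with (A.9) and (A.10), and use (A.13) at depth $t$. Since $C\eta_j\le\varepsilon$ for large $n$, we get
$$\mathcal E_j\le C\sigma_j+\varepsilon\mathcal E_{j+1}\quad(2\le j<t),\qquad\mathcal E_t\le C\sigma_t+\varepsilon\mu .$$
By the definition of $t$, we have $t\ge2$ and $\varepsilon^{t-1}\mu\le\sigma$. Therefore
$$\mathcal E_2\le C\sigma\sum_{j\ge2}j^{3/2}\varepsilon^{j-2}+\varepsilon^{t-1}\mu\le C\sigma .$$
Now apply (A.15) with $j=1$ and $w=\alpha$. Since $\eta_1\sigma=\varepsilon^2/\sqrt{n_1}\le\varepsilon/\sqrt n$, we conclude that
$$\mathsf C_1(\alpha)-v'\Delta=o_p(n^{-1/2}).\tag{A.16}$$

*Part 3. Proof of (i).* Let $Y:=(X'\hat u)T_1(\mathbf a)$. Write $\beta_0=\hat\beta+\delta+\Delta$ in (3.2). By (A.1), (A.9) and (A.16),
$$\hat b_\alpha-\alpha'\beta_0=-(\mathbb P_*-E)Y+\big\{\alpha'(a_1-\delta)-\hat u'(E[XT_1(\mathbf a)]-z)\big\}+o_p(n^{-1/2}).$$
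By (A.6), the term in braces equals
$$(\alpha-\Gamma_1\hat u)_B'(a_1-\delta)-\sum_{l\ge2}\hat u'\Gamma_l(a_l-\delta)-\hat u'e_0 .$$
The coefficient of each $a_l-\delta$ is independent of $a_l$. By (A.7) and (A.10), it has norm at most $C\bar r/\varepsilon$. By Lemma A.3(i) and (A.2), the term in braces is therefore at most
$$C\sigma\bar r/\varepsilon+C\bar r^{k+1}\le C\varepsilon n^{-1/2}$$
in absolute value, wpa1.

Condition on all folds. Wpa1 we have $\|Y-\hat u'X\dot\rho_0\|_{L_2}\le C\bar r$, and $\|Y\|_{L_3}\le C$ because $q\ge6$. Chebyshev's inequality, $E[X\dot\rho_0]=0$ and $n_*/n\to1$ give the expansion in (i). The variable $Y^2$ has a bounded moment of order $3/2$, so the law of large numbers holds uniformly and gives $\hat V_\alpha^2=\hat u'A\hat u+o_p(1)$.

By Lemma 1,
$$\hat u'H\hat u\le\alpha'\hat u+C\varepsilon\le\tfrac12\hat u'H\hat u+\tfrac12\alpha'H^{-1}\alpha+C\varepsilon .$$
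Since $\|H-\Sigma_{\beta_0}\|\le Cr$, the last claim in (i) follows.

*Part 4. Proofs of (ii)–(iv).* By (A.1) and (A.10), every $w$ with $\Omega(w)\le K\sqrt h$ satisfies
$$|w'(\alpha-H\hat u)|\le C\sqrt h\,\mu/\varepsilon\le C\varepsilon^2.\tag{A.17}$$
In (ii) we may take $w=\alpha$. This gives $\alpha'H\hat u\ge1/2$, so $\|\hat u\|\ge c$ and $\hat u'A\hat u\ge c$. Given $\hat u$, the summands in (i) are iid and centered, with bounded third absolute moments. The Berry–Esseen theorem proves (ii).

For (iii), put $u^*:=H^{-1}\alpha$, so that $\|u^*-\Theta\alpha\|\le Cr$. For any $w$ as in (A.17), Lemma 1 gives
$$c\|\hat u-u^*\|^2\le(u^*-\hat u)'(\alpha-H\hat u)\le C\|u^*-w\|+C\varepsilon .$$
Choose $w$ with $\|w-\Theta\alpha\|=o(1)$ and use part (i).

For (iv), Step 3 and the surrogates cost $\mathrm{poly}(n,p)$ operations. Step 5 makes at most $tm^{t-1}$ calls, each of polynomial cost. If $\zeta\le n^{-\kappa}$, then $\varepsilon=n^{-\kappa/10}$. The bound on $t$ then follows from $\mu/\sigma\le\sqrt n$. **Q.E.D.**

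### PART B: The Approximate Inverse

**Proof of Lemma 1.** Put $\xi_i:=\theta_i-\theta_{i-1}$ and $b_i^2:=1+\|u_i\|^2$. Let $E_{i-1}$ denote expectation given the past. Since $\|u_i\|\le\ln n$, Lemma A.2(i) gives
$$\Omega_*\big(E_{i-1}\xi_i-(w-Hu_i)\big)\le n^{-1/2}\le F/N.\tag{B.1}$$
Also $E_{i-1}(v'\xi_{iG})^2\le Cb_i^2$ for unit vectors $v$.

Take $f$ from Lemma A.1 with $\varrho=g$. Then $\nabla W(\theta)_G=\pi_G\nabla f(\theta_G)$, where the weights $\pi_G\propto e^{f(\theta_G)/\Lambda}$ sum to one. Averaging Lemma A.1(i) with these weights gives
$$E_{i-1}e^{\{W(\theta_i)-W(\theta_{i-1})\}/\Lambda}\le\exp\Big[\Lambda^{-1}\big\{\nabla W(\theta_{i-1})'(w-Hu_i)+Cb_i^2F/N\big\}\Big].$$

We claim that
$$\nabla W(\theta_{i-1})'(w-Hu_i)\le u_i'(w-Hu_i)/M .$$
If $u_i$ is not clipped, this is an equality. If it is clipped, then $\|u_i\|=\ln n$, so $u_i'(w-Hu_i)<0$. In that case the gradient is a multiple of $u_i$ with factor above $1/M$, and the claim holds again.

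Put $\bar Q:=N^{-1}\sum_iu_i'Hu_i$. Then $N^{-1}\sum_ib_i^2\le C(1+\bar Q)$. We have $W(0)=F+\Lambda\ln m\le2F$, $\Lambda x\le F$ and $W\ge\Omega_*$. Markov's inequality for the resulting exponential supermartingale shows that, with probability at least $1-e^{-x}$,
$$\Omega_*(\theta_N)/N\le(w'u-\bar Q)/M+C(1+\bar Q)F/N .$$

Next apply Lemma A.1(ii) to $\xi_{iG}-E_{i-1}\xi_{iG}$ for each group, and use (B.1). With probability at least $1-me^{-x}$,
$$\Omega_*\big(\theta_N/N-(w-Hu)\big)\le C(1+\bar Q)F/N .$$
Adding the two bounds and multiplying by $M=\varepsilon N/F$, we obtain
$$M\,\Omega_*(w-Hu)+\bar Q\le w'u+C\varepsilon(1+\bar Q).\tag{B.2}$$
By convexity $u'Hu\le\bar Q$, so $w'u\le\|u\|\le C\bar Q^{1/2}$. Since $\varepsilon\to0$, (B.2) forces $\bar Q\le C$. Hence $\|u\|\le C$, and (B.2) gives the other two claims. **Q.E.D.**

### PART C: The Lower Bound

**Proof of Theorem 3.** Whenever $D=-1$, replace $(y,Z)$ by $(1-y,-Z)$. After this bijection, $D$ is independent of the other variables and $P(y=1\mid Z)=\Psi(b+Z'\gamma)$. Put
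$$\tau^2:=c_0\,s\sqrt{(g+\ell_0)\ell_0}/n\le c_0,$$
where $c_0$ is a small universal constant.

*The two hypotheses.* Under the alternative, $b=1$ and $\gamma$ is random. Form $s$ disjoint blocks of $\lfloor m/s\rfloor$ groups, and choose one group uniformly and independently from each block. Fill the chosen groups with independent random signs times $\tau/\sqrt{sg}$. Then $\|\gamma\|=\tau$, and $\pi:=E\Psi(1+Z'\gamma)$ does not depend on $\gamma$.

Under the null, $\gamma=0$ and $b=b_*:=\Psi^{-1}(\pi)$. We have $\pi=\Psi(1)+\Psi''(1)\tau^2/2+O(\tau^3)$ and $\Psi''(1)<0$. For small $c_0$ it follows that
$$c\tau^2\le1-b_*\le C\tau^2.\tag{C.1}$$

*The chi-square divergence.* Let $L_\gamma$ be the likelihood ratio of one observation with respect to the null. Summing over $y\in\{0,1\}$ gives
$$E_0[L_\gamma L_{\tilde\gamma}]=1+\frac{\operatorname{Cov}\{\Psi(1+Z'\gamma),\Psi(1+Z'\tilde\gamma)\}}{\pi(1-\pi)} .$$
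The covariance is a function of $\varsigma:=\gamma'\tilde\gamma$ that vanishes at zero. By Gaussian integration by parts, its $j$th derivative in $\varsigma$ is $E[\Psi^{(j)}(1+Z'\gamma)\Psi^{(j)}(1+Z'\tilde\gamma)]$. This is bounded for $j=1,2$. Hence
$$E_0[L_\gamma L_{\tilde\gamma}]\le\exp(a\varsigma+C\varsigma^2)$$
for a number $a\in[0,C]$ that does not depend on $\varsigma$.

Let $\gamma$ and $\tilde\gamma$ be independent draws. The number $\nu$ of groups they share is binomial with parameters $s$ and $1/\lfloor m/s\rfloor$. Given $\nu$, the variable $\varsigma$ is $\tau^2/(sg)$ times a sum of $\nu g$ independent signs. Using $s(g+\ell_0)\le n$, we get
$$n\varsigma^2\le n\tau^4\nu/s\le c_0^2\ell_0\nu .$$
Moreover
$$\ln E[e^{na\varsigma}\mid\nu]=\nu g\ln\cosh\big(ac_0\sqrt{(g+\ell_0)\ell_0}/g\big)\le Cc_0\ell_0\nu .$$
Here we used $\ln\cosh u\le u^2/2$ if $g\ge\ell_0$, and $\ln\cosh u\le u$ otherwise.

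Let $\chi^2$ be the divergence of the mixture from the null, for $n$ observations. For small $c_0$,
$$1+\chi^2\le Ee^{\ell_0\nu/100}\le\exp\Big[\frac{2s^2}m\Big\{\Big(1+\frac m{s^2}\Big)^{1/100}-1\Big\}\Big]\le e^{1/50}.\tag{C.2}$$
The total variation distance is at most $\sqrt{\chi^2}/2<0.1$. So under the null, the interval contains both $b_*$ and $1$ with probability at least $0.8$. The result follows from (C.1). **Q.E.D.**

**Proof of Corollary 1.** Suppose (b) holds. Treat $D$ as an additional group and take $h=1$. Assumption 4 holds for large $k$ and small $\kappa$. The design is sub-Gaussian and all derivatives of the logistic loss are bounded, so Assumptions 2 and 3 hold. We have $A=\Sigma_{\beta_0}=E[\Psi'(X'\beta_0)XX']$. For a large constant $C$ and any unit $v$, the Cauchy–Schwarz inequality gives $E[(X'v)^21\{|X'\beta_0|\le C\}]\ge1/2$. This verifies Assumption 1, and Theorem 2 gives (a).

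Now suppose (a) holds and (b) fails. Since $m\ge s^2n^\vartheta$ and $s\le n$, the numbers $\ell_0$ and $\ell$ have the same order. By (C.1), $\sqrt n(1-b_*)$ is bounded away from zero along a subsequence. Since $m/s^2\to\infty$, (C.2) shows that the total variation distance between the mixture and the null tends to zero. So under the null, both
$$Y_0:=\sqrt n(\hat b-b_*)/\hat V\qquad\text{and}\qquad Y_1:=\sqrt n(\hat b-1)/\hat V$$
converge in distribution to $N(0,1)$. As $Y_0\ge Y_1$ and $E[\Phi(Y_0)-\Phi(Y_1)]\to0$, tightness gives $Y_0-Y_1=o_p(1)$. But $Y_0-Y_1=\sqrt n(1-b_*)/\hat V$ and $\hat V=O_p(1)$. This is a contradiction. **Q.E.D.**
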